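# Order, Chaos, and the Price of Feedback Delay in Online Optimization with Nonlinear Switching Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which switching costs make $k$ rounds of feedback delay expensive in online optimization with nonlinear memory. The known general bounds are exponential in $k$ and see only a Lipschitz constant. We treat each $C^1$ switching cost individually, with bounded targets and the usual additive constant in the competitive ratio. The optimal ratio is always $\Theta(1)$, $\Theta(k)$ or $\Omega(k^2)$, and we characterize the three cases by the recurrent motions of the underlying dynamics. Linear instability never makes the ratio exponential, while positive topological entropy always does. For generic invertible dynamics on a ball of any dimension, the ratio is $O(k)$ unless the dynamics is chaotic. We also find the exact exponential rate for hyperbolic and for area-nonexpanding dynamics, and the exact order for every linear switching cost. The results extend to delayed tracking with incrementally stabilizable nonlinear plants.

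## 1 Introduction

We study an online learner that follows a moving target, sees it $k$ rounds late, and pays $\frac12\|y_t-\delta(y_{t-1},\dots,y_{t-p})\|^2$ for departing from a nonlinear dynamics $\delta$. Pan, Shi, Lin and Wierman [1] introduced this model to capture control under communication delay. Their algorithm, iROBD, has a competitive ratio exponential in $k$. They proved an exponential lower bound for $\delta(y)=\alpha y$ with $\alpha>1$, but an $O(k^3)$ upper bound for $\delta(y)=y$.

This contrast raises a question that Lipschitz constants cannot answer: *for a given system, how much does delay cost?*

The lower bound of [1] suggests that instability is responsible. However, it uses a single episode in which the target leaves an unstable equilibrium. In a bounded region, the adversary must bring the target back before it can repeat the episode, and the offline optimum pays for that return. The lasting cost of delay should therefore depend on the motions that can be repeated almost for free. We prove that it does.

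### 1.1 Contributions

We associate to each switching cost a compact *return set* $\mathcal R$. Theorem 1 uses it to classify all $C^1$ switching costs, in every dimension and with any memory length. The theorem contains two gaps: the optimal ratio cannot grow strictly between $1$ and $k$, or strictly between $k$ and $k^2$.

Theorem 2 bounds the exponential rate on both sides by Lyapunov exponents and determines it for two broad classes. Theorem 3 shows that exponential growth is equivalent to chaos for generic invertible systems and for smooth scalar ones. Theorem 4 settles the linear case. Some consequences are listed below. The bounds of [1] have no additive constant, whereas ours allow one.

| Dynamics | Upper bound in [1] | Optimal ratio here |
|---|---|---|
| $\delta(y)=\alpha y$, $\alpha>1$ | exponential | $\Theta(1)$ |
| damped pendulum | exponential | $\Theta(k)$ |
| $\delta(y)=y$ | $O(k^3)$ | $\Theta(k^2)$ |
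| double integrator | exponential | $\Theta(k^4)$ |
| frictionless pendulum | exponential | $e^{\Theta(k)}$ |

## 2 Model and Preliminaries

Fix a compact convex set $\mathcal K\subset\mathbb R^d$ with nonempty interior, initial points $y_{1-p},\dots,y_0\in\mathcal K$, a delay $k\ge1$, and a known $C^1$ map $\delta:\mathbb R^{dp}\to\mathbb R^d$. We do not require $\delta$ to take values in $\mathcal K$. Round $t$ proceeds as follows.

1. The learner sees the old target $v_{t-k}$ and a function $h_t\ge0$ that is $m$-strongly convex, $l$-smooth and minimized at $0$.
2. It picks $y_t\in\mathcal K$.
3. It pays $h_t(y_t-v_t)+\frac12\|y_t-\delta(y_{t-1},\dots,y_{t-p})\|^2$, where $v_t\in\mathcal K$.

The horizon $T$ is not announced. The *optimal competitive ratio* $CR_k$ is the infimum of all $\gamma\ge1$ for which some algorithm guarantees
$$cost(ALG)\le\gamma\, cost(OPT)+B,$$
with $B$ independent of $T$ and the input. Our algorithms are deterministic. Our lower bounds also hold for randomized algorithms against an oblivious adversary. Constants $c,C>0$ may change between lines and depend on $\delta,\mathcal K,m,l$, but never on $k$, $T$ or the input.

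**The return set.** Put $n=dp$, $\mathcal X=\mathcal K^p$ and
$$F(z^1,\dots,z^p)=\big(\delta(z^1,\dots,z^p),z^1,\dots,z^{p-1}\big).$$
After modifying $\delta$ away from $\mathcal X$, we may assume that $F$ is $L$-Lipschitz with $L\ge1$, and that $DF$ has a modulus of continuity $\omega$.

A *path* is any sequence $x_0,\dots,x_T$ in $\mathcal X$. Its *defects* are $w_t=x_t-F(x_{t-1})$, and its *energy* is $E(x)=\sum_{t=1}^T\|w_t\|^2$. A *loop* is a path with $T\ge1$ and $x_T=x_0$. Let $\sigma(z)$ be the infimum of the energies of loops starting at $z$, and define
$$\mathcal R=\{z\in\mathcal X:\sigma(z)=0\}.$$
Lemma 6 shows that $\mathcal R$ is compact and $F(\mathcal R)=\mathcal R$.

A *cycle* is a periodic orbit of $F$ in $\mathcal X$. It is *isolated* if all its points are isolated in $\mathcal R$. Along a two-sided orbit $(z_t)_{t\in\mathbb Z}$, consider the equation
$$\xi_{t+1}=DF(z_t)\xi_t.\tag{1}$$
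A cycle is *degenerate* if (1) has a bounded nonzero solution with each $\xi_t$ in the closed tangent cone of $\mathcal X$ at $z_t$. For an interior cycle, this means that some multiplier has modulus one. We call $\mathcal R$ *hyperbolic* if it lies in the interior of $\mathcal X$ and (1) has no bounded nonzero solution along any orbit in $\mathcal R$. Uniformly hyperbolic sets in the interior have this property.

**Example 1 (Mechanical systems).** Let $U$ be $C^2$, with $\|\nabla^2U\|\le a$ on $\mathcal K$ and no degenerate critical point on $\partial\mathcal K$. Take
$$\delta(y_{t-1},y_{t-2})=y_{t-1}+b(y_{t-1}-y_{t-2})-\nabla U(y_{t-1}),\qquad 0\le b<1-a/2.$$
Then $\mathcal R$ is the set of equilibria. If $U$ has a degenerate critical point in $\mathcal K$, then $CR_k=\Theta(k^2)$. Otherwise $CR_k=\Theta(k)$ if it has at least two critical points there, and $CR_k=\Theta(1)$ if it has at most one.

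The drone of [1] has $b=0$ and $U'(y)=C_1+C_2|y|y$, so its ratio is $\Theta(1)$ when $C_2|y|<1$ on $\mathcal K$. The pendulum $U=-a\cos y$ on $[-4,4]$ has ratio $\Theta(k)$. Without friction ($b=1$), its ratio becomes exponential. Appendix D gives the proofs.

### 2.1 Related Work

The closest work is [1], which builds on ROBD [2] and on the treatment of linear memory and one-step delay in [3]. Exponential effects of delay also occur in linear control [4]. Later work adds learned advice, with iROBD as the best known expert [5], or studies delayed gradients [6]. Comparing the offline cost with the movement of the minimizers, as in our Lemma 5, appears in [1, 6]. We know of no earlier classification of the optimal ratio by the dynamics.

It is classical that Lyapunov exponents limit prediction, and entropy governs data rates in control [7]. The competitive ratio behaves differently: isolated unstable cycles contribute nothing to its exponential rate.

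Our tools come from dynamical systems. The set $\mathcal R$ is a quadratic version of Conley's chain recurrent set [8], and a discrete analogue of the Aubry set of Mañé's Lagrangian [9]. The bounded-solution criterion for hyperbolicity goes back to Sacker and Sell [10], among others. Lemma 9 adapts the usual proof of shadowing [11], and Lemma 11 uses the Lyapunov–Perron method.

## 3 A Competitive Algorithm

iROBD extrapolates a delayed state through $k$ steps of the dynamics, which amplifies errors in every unstable direction. Our algorithm first moves the delayed state onto $\mathcal R$. Write $V_t=(v_t,\dots,v_{t-p+1})$, with $v_t=y_t$ for $t\le0$.

> **Algorithm 1: Project and Roll (PAR).** In round $t\ge k$, let $z$ be a nearest point of $\mathcal R$ to $V_{t-k}$, and play the first block of $F^k(z)$. In earlier rounds, play the first block of any point of $\mathcal R$. If $\mathcal R$ is empty, play any constant action.

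When $\mathcal R$ is finite, PAR needs only a nearest-neighbor search and a table lookup.

### 3.1 Main Result: A Classification of Nonlinear Switching Costs

**Theorem 1.** *For every $C^1$ map $\delta$, exactly one of the following holds.*

- *(a) $\mathcal R$ is empty or is one nondegenerate fixed point, and $CR_k=\Theta(1)$.*
- *(b) $\mathcal R$ is finite, has at least two points and contains no degenerate cycle, and $CR_k=\Theta(k)$.*
- *(c) $\mathcal R$ is infinite or contains a degenerate cycle, and $CR_k=\Omega(k^2)$.*

*PAR pays at most $C(cost(OPT)+1)$ in case (a), and at most $Ck(cost(OPT)+1)$ in case (b).*

The cycles in (a) and (b) may be arbitrarily unstable. To describe case (c), we measure expansion *within* $\mathcal R$:
$$\Lambda_j=\max\{1,\operatorname{Lip}(F^j|_{\mathcal R})\},\qquad \lambda=\lim_{j\to\infty}\tfrac1j\log\Lambda_j=\inf_{j\ge1}\tfrac1j\log\Lambda_j .$$
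The limit exists by submultiplicativity. Let $h_{\rm top}$ be the topological entropy of $F|_{\mathcal R}$.

Let $\mathcal M$ be the set of ergodic invariant probability measures on $\mathcal R$, *excluding those on isolated cycles*. Each $\mu\in\mathcal M$ has a nonnegative Lyapunov exponent (Lemma 10). Let $\lambda_-$ be the supremum over $\mathcal M$ of the smallest nonnegative exponent, and $\lambda_+$ the supremum of the largest exponent. Set both to $0$ if $\mathcal M$ is empty.

**Theorem 2.** *For every $C^1$ map $\delta$, we have $\max\{\lambda_-,h_{\rm top}/n\}\le\lambda\le\lambda_+$ and*
$$c\,e^{2\lambda k}\le CR_k\le e^{2\lambda_+k+o(k)}.$$
*Moreover, $\lim_k\frac1k\log CR_k=2\lambda$ in each of the following cases.*

- *(a) $\mathcal R$ is hyperbolic. Here PAR is within a factor $O(k^2)$ of optimal.*
- *(b) $DF$ does not expand two-dimensional areas at points of $\mathcal R$. Here $\lambda=\lambda_+$.*

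Case (b) includes every system with $d=p=1$. It also includes $d=1$, $p=2$ with $|\partial\delta/\partial y_{t-2}|\le1$, and hence damped or frictionless motion with one degree of freedom.

**Theorem 3.**

- *(a) Suppose no ergodic measure on $\mathcal R$ has a zero Lyapunov exponent. Then $CR_k=O(k)$ if $\mathcal R$ is finite, and $CR_k=e^{\Theta(k)}$ otherwise.*
- *(b) Let $p=1$ and let $\mathcal K$ be a ball of any dimension. For an open dense set of $C^1$ embeddings $\delta:\mathcal K\to\operatorname{int}\mathcal K$, either $h_{\rm top}=0$ and $CR_k=O(k)$, or $h_{\rm top}>0$ and $CR_k=e^{\Theta(k)}$.*
- *(c) Let $d=p=1$, let $\delta'$ be Lipschitz, and suppose $\delta(\mathcal K)\subset\operatorname{int}\mathcal K$. Then $CR_k=e^{\Theta(k)}$ if $h_{\rm top}>0$, and $CR_k=e^{o(k)}$ otherwise.*

### 3.2 Exact Rates: Linear Switching Cost

**Theorem 4.** *Let $\delta$ be linear and $0\in\operatorname{int}\mathcal K$. Let $\nu$ be the largest size of a Jordan block of $F$ whose eigenvalue has modulus one, with $\nu=0$ if there is none. Then $CR_k=\Theta(k^{2\nu})$.*

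For bounded targets, a lasting exponential cost of delay therefore requires nonlinearity.

**Remark 1.** The additive constant is necessary. For $\delta(y)=\alpha y$ with $\alpha>1$, the lower-bound instance of [1] can be scaled into $[-1,1]$, where its offline cost is $O(\alpha^{-2k})$.

Allowing the constant does not, by itself, improve iROBD. Take $h_t=\frac m2y^2$, $y_0=0$ and a small constant target $v>0$. With a fixed parameter $\eta$, iROBD plays $\alpha^k$ times a delayed ROBD iterate, and that iterate is at least $mv/(m+\eta)$. It thus pays $\Omega(\alpha^{2k}v^2)$ in every round after the first $k$, while staying at $0$ costs $mv^2/2$ per round.

## 4 Proofs

We first reduce the problem to prediction. A *predictor* outputs $\hat x_t\in\mathcal X$ from $x_0,\dots,x_{t-k}$. Let $P_k$ be the infimum of all $\gamma\ge0$ for which some predictor and some $B$ satisfy
$$\sum_{t=1}^T\|\hat x_t-x_t\|^2\le\gamma E(x)+B$$
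on all paths. Outputs outside $\mathcal X$ are projected onto $\mathcal X$, which cannot increase the error.

**Lemma 5.** *We have $c(1+P_k)\le CR_k\le C(1+P_k)$. If a predictor has parameters $(\gamma,B)$, then playing the first block of its prediction of $V_t$ costs at most $C(1+\gamma)\,cost(OPT)+CB$.*

The proof is in Appendix A. Given $r>0$, call a time $t$ on a path *bad* if $\operatorname{dist}(x_t,\mathcal R)\ge r$ or $\|w_t\|\ge r$, with $w_0=0$. A *run* is a maximal interval without bad times.

**Lemma 6.**

- *(i) $\mathcal R$ is compact, $F(\mathcal R)=\mathcal R$, and $\mathcal R$ contains every recurrent point whose orbit stays in $\mathcal X$.*
- *(ii) For $z\in\mathcal R$ and $j\ge1$, there are paths from $F^jz$ to $z$ of arbitrarily small energy.*
- *(iii) Every $z\in\mathcal R$ lies on loops inside $\mathcal R$ whose largest defect is arbitrarily small. In particular, no point of $\mathcal R$ outside an isolated cycle is mapped into that cycle.*
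- *(iv) Every path has at most $C_r(E(x)+1)$ bad times and runs.*

*Proof.* Moving the base point of a loop shows that $\sqrt\sigma$ is $(1+L)$-Lipschitz, so $\mathcal R$ is compact. A recurrent orbit can be closed with one arbitrarily small defect.

Fix $z\in\mathcal R$ and take loops at $z$ with energy tending to $0$. By repeating them, we may assume they are longer than $j$. By cyclic shifting, $\sigma$ tends to $0$ uniformly on these loops, so they approach $\mathcal R$ uniformly. Their $j$-th points tend to $F^jz$. Hence $F^jz\in\mathcal R$, and substituting it for the $j$-th point proves (ii). Their penultimate points accumulate at a preimage of $z$ in $\mathcal R$, which completes (i).

Replacing each point of these loops by a nearest point of $\mathcal R$ gives the loops in (iii). If $F(z)$ is on an isolated cycle, such a loop must enter that cycle and stay there, so $z$ is on it.

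For (iv), at most $E(x)/r^2$ defects have norm at least $r$. On the compact set $\{\operatorname{dist}(\cdot,\mathcal R)\ge r\}$ we have $\sigma\ge4s^2$ for some $s>0$. Cover this set by finitely many subsets of diameter at most $s$. A segment between two visits to one subset becomes a loop after its endpoint is moved by at most $s$. The segment therefore has energy at least $s^2$, and each subset is visited at most $1+E(x)/s^2$ times. ∎

### 4.1 Proof of Theorem 1

The lower bounds use a two-point argument that can be repeated indefinitely.

**Lemma 7.** *Let $x,x'$ be loops with the same base point, each of length at least $k$, with $E(x)+E(x')>0$. Then*
$$P_k\ge\frac{\sum_{t=1}^k\|x_t-x'_t\|^2}{2(E(x)+E(x'))}.$$

*Proof.* Concatenate $M$ loops, each chosen from $\{x,x'\}$ by an independent fair coin. The first $k$ predictions in a loop are independent of its coin. The expected error is therefore at least $\frac M4\sum_{t\le k}\|x_t-x'_t\|^2$. The expected energy is $\frac M2(E(x)+E(x'))$. Let $M\to\infty$. ∎

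The adversary can drift gradually from one orbit in $\mathcal R$ to another, and later undo the drift at the same price.

**Lemma 8.** *Let $a\ne b$ lie in $\mathcal R$, put $d_j=\|F^ja-F^jb\|$, and let $1\le J\le k$. If $\omega(d_j)\le1/J$ for $0\le j\le J-2$, then*
$$P_k\ge\frac{J^2}{16}\cdot\frac{\sum_{j=J-1}^{k-1}d_j^2}{\sum_{j=0}^{J-1}d_j^2}.$$
*For $J=1$ the hypothesis is vacuous.*

*Proof.* Choose preimages $a^-,b^-\in\mathcal R$ of $a,b$. The *ramp* from $a^-$ visits the points
$$(1-\theta_j)F^ja+\theta_jF^jb,\qquad\theta_j=(j+1)/J,\qquad 0\le j<J,$$
which lie in $\mathcal X$ by convexity. Its first defect has norm $d_0/J$. On a segment of length $s$, the map $F$ differs from the linear interpolation of its endpoint values by at most $\omega(s)s$. So the defect at index $j\ge1$ has norm at most
$$d_j/J+\omega(d_{j-1})d_{j-1}\le(d_j+d_{j-1})/J.$$
The ramp thus has energy at most $4J^{-2}\sum_{j<J}d_j^2$. The same bound holds for the symmetric ramp from $b^-$.

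We build two loops at $a^-$. The first follows the orbit of $a$ to $F^{k-1}a$ and returns. The second ramps onto the orbit of $b$ and follows it to $F^{k-1}b$. It then returns to $b^-$, ramps onto the orbit of $a$, and returns to $a^-$. By Lemma 6(ii), all returns can have arbitrarily small energy. Now apply Lemma 7. ∎

**Lower bound in (b).** The map $F$ permutes the finite set $\mathcal R$. For a closest pair $a\ne b$ we have $d_j\ge d_0$ for all $j$. Lemma 8 with $J=1$ gives $P_k\ge k/16$.

**Lower bound when $\mathcal R$ is infinite.** Let $k\ge2$ and $J=\lfloor k/2\rfloor$. Define
$$D(a,b)^2=\sum_{j<J}\|F^ja-F^jb\|^2.$$
Then $D$ is a metric equivalent to the Euclidean one. We claim that there are arbitrarily close pairs in $\mathcal R$ with $D(F^Ja,F^Jb)>\frac12D(a,b)$.

Otherwise, $F^J$ halves all $D$-distances up to some $\epsilon>0$. Cover $\mathcal R$ by $M$ subsets of $D$-diameter at most $\epsilon$. Since $F(\mathcal R)=\mathcal R$, their images under $F^{iJ}$ also cover $\mathcal R$, and these have diameter at most $2^{-i}\epsilon$. Letting $i\to\infty$ gives $|\mathcal R|\le M$, a contradiction.

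Applying Lemma 8 to a sufficiently close such pair gives $P_k\ge J^2/64$.

**Lower bound at a degenerate cycle.** Let $(z_t)$ be the cycle and $\xi$ the bounded solution of (1). A bounded two-sided orbit of a matrix lies in the span of its eigenvectors with eigenvalues of modulus one. Applying this to the derivative over one period gives $c\le\|\xi_t\|\le C$ for all $t$.

Put $\theta_t=\max\{0,1-|t-k|/k\}$, and let $x'_t$ be the projection of $z_t+\epsilon\theta_t\xi_t$ onto $\mathcal X$. Since $\xi_t$ is in the tangent cone, $x'_t=z_t+\epsilon\theta_t\xi_t+o(\epsilon)$. Its defects are $\epsilon(\theta_t-\theta_{t-1})\xi_t+o(\epsilon)$.

Stop $z$ and $x'$ at a multiple of the period beyond $2k$. For small $\epsilon$, these loops satisfy $E(z)=0$, $E(x')\le C\epsilon^2/k$ and $\sum_{t\le k}\|x'_t-z_t\|^2\ge ck\epsilon^2$. Lemma 7 gives $P_k\ge ck^2$.

For the upper bounds, we show that the energy pays for the projection onto $\mathcal R$.

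**Lemma 9.** *Suppose $\mathcal R$ is nonempty, and is either finite without degenerate cycles or hyperbolic. Then every path satisfies*
$$\sum_t\operatorname{dist}(x_t,\mathcal R)^2\le C(E(x)+1).$$

*Proof. Step 1: a linear estimate.* Extend a loop $z$ periodically. For $\xi$ with the same period, put $(\mathcal L\xi)_t=\xi_t-DF(z_{t-1})\xi_{t-1}$. We consider the following pairs $(z,\xi)$.

- In the finite case, $z$ is an orbit in $\mathcal R$ and each $\xi_t$ is in the tangent cone at $z_t$.
- In the hyperbolic case, $z$ stays within $1/N$ of $\mathcal R$ and has defects of norm at most $1/N$, and $\xi$ is arbitrary.

For some $N$, all these pairs satisfy
$$\|\xi_t\|\le\tfrac12\max_{|s-t|\le N}\|\xi_s\|+N\max_{|s-t|\le N}\|(\mathcal L\xi)_s\|.$$
If not, take a counterexample for each $N$, shift it to $t=0$, and scale the first maximum to $1$. A diagonal subsequence converges to an orbit in $\mathcal R$ and a bounded solution of (1) with $\|\xi_0\|\ge\frac12$. In the finite case this solution lies in the tangent cones. This contradicts the hypothesis.

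Iterating the inequality gives
$$\|\xi_t\|\le N\sum_{j\ge0}2^{-j}\max_{|s-t|\le(j+1)N}\|(\mathcal L\xi)_s\|.$$
Hence, with norms taken over one period and $C_0$ independent of the loop,
$$\|\xi\|_2\le C_0\|\mathcal L\xi\|_2,\qquad\|\xi\|_\infty\le C_0\|\mathcal L\xi\|_\infty.\tag{2}$$

*Step 2: loops.* Let $r$ be small, and let $x$ be a loop within $r$ of $\mathcal R$ with defects of norm at most $2r$. We show that $x$ is within $\ell_2$-distance $2C_0\|w\|_2$ of an orbit in $\mathcal R$.

In the finite case, the nearest points $z_t\in\mathcal R$ form an orbit. The vectors $\xi_t=x_t-z_t$ lie in the tangent cones, and $\|(\mathcal L\xi)_t\|\le\|w_t\|+\omega(r)\|\xi_{t-1}\|$. The claim follows from (2) once $C_0\omega(r)\le\frac12$.

In the hyperbolic case, take $z=x$. By (2), $\mathcal L$ is injective on a finite-dimensional space, so it is invertible. Put
$$Q(\xi)_t=F(x_{t-1}+\xi_{t-1})-F(x_{t-1})-DF(x_{t-1})\xi_{t-1}.$$
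If $C_0\omega(4C_0r)\le\frac12$, then $\xi\mapsto\mathcal L^{-1}(Q(\xi)-w)$ is a contraction of the ball $\|\xi\|_\infty\le4C_0r$. At its fixed point, $x+\xi$ is a periodic orbit. For small $r$ this orbit lies in $\mathcal X$, and hence in $\mathcal R$. Finally, (2) gives $\|\xi\|_2\le\frac12\|\xi\|_2+C_0\|w\|_2$, which proves the claim.

*Step 3: paths.* Partition $\mathcal X$ into $M$ cells of diameter at most $r$. Split each run into pieces, ending each piece at the run's last visit to the cell where that piece began. Each run has at most $M$ pieces.

Replacing the last point of a piece with at least two points by its first point gives a loop as in Step 2. This adds at most $4r^2$ to its energy. By Lemma 6(iv), there are $O(E(x)+1)$ pieces and bad times. Each endpoint and bad time contributes $O(1)$, so summing Step 2 proves the lemma. ∎

**Upper bounds.** If $\mathcal R$ is empty, every time is bad. Then $T\le C(E(x)+1)$, and any predictor has error $O(E(x)+1)$.

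Otherwise, let $z_t$ be the nearest point of $\mathcal R$ to $x_t$ selected by PAR. Lemma 9 and the Lipschitz bound on $F$ give
$$\sum_t\|x_t-z_t\|^2+E(z)\le C(E(x)+1).\tag{3}$$
If $|\mathcal R|=1$, this already bounds the prediction error.

If $\mathcal R$ is finite, the nonzero defects of $z$ are bounded away from zero, so there are $O(E(x)+1)$ of them. The prediction $F^k(z_{t-k})$ equals $z_t$ unless one occurs in $(t-k,t]$. Including the first $k$ rounds, the error is at most $Ck(E(x)+1)$. Lemma 5 completes the proof of Theorem 1. ∎

### 4.2 Proof of Theorem 2

**Lower bounds.** Lemma 8 with $J=1$, together with Lemma 5, gives
$$CR_k\ge c\max_{j<k}\Lambda_j^2\ge c\,e^{2\lambda(k-1)}.\tag{4}$$
A $\Lambda$-Lipschitz self-map of a compact subset of $\mathbb R^n$, with $\Lambda\ge1$, has entropy at most $n\log\Lambda$ [12, Theorem 3.2.9]. Applying this to $F^j|_{\mathcal R}$ gives $h_{\rm top}\le n\lambda$. The next lemma gives $\lambda_-\le\lambda$.

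**Lemma 10.** *Every $\mu\in\mathcal M$ has a Lyapunov exponent in $[0,\lambda]$.*

*Proof.* Let
$$\ell_N(x)=\lim_{r\downarrow0}\operatorname{Lip}\big(F^N|_{\mathcal R\cap B(x,r)}\big),$$
which is $0$ at isolated points. These functions are upper semicontinuous and submultiplicative along orbits. By Kingman's theorem, $\mu$-almost everywhere,
$$\tfrac1N\log\ell_N\to\chi:=\inf_N\tfrac1N\int\log\ell_N\,d\mu\in[-\infty,\lambda].$$

Let $T_x$ be the set of limits of $(y-y')/\|y-y'\|$ as distinct $y,y'\in\mathcal R$ tend to $x$. Since $F$ is $C^1$, at non-isolated points we have $\ell_N(x)=\max_{u\in T_x}\|DF^N(x)u\|$. Up to a factor independent of $N$, this maximum can be taken over a basis of $\operatorname{span}T_x$. By Oseledets' theorem, $\chi$ is therefore $-\infty$ or a Lyapunov exponent of $\mu$. It remains to exclude $\chi<0$.

Suppose $\chi<0$. By monotone convergence there are $N$ and $r>0$ with $\int\log g\,d\mu<0$, where
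$$g(x)=\max\big\{r,\operatorname{Lip}(F^N|_{\mathcal R\cap B(x,r)})\big\}.$$
The theorems of Birkhoff and Poincaré give a $\mu$-generic point $x$, recurrent under $F^N$, for which $G_J:=\prod_{j<J}g(F^{jN}x)\to0$.

Choose $s>0$ with $s\sup_{J\ge0}G_J<r$. By induction, $F^{JN}$ is $G_J$-Lipschitz on $\mathcal R\cap\bar B(x,s)$. Choose $J$ with $G_J\le\frac12$ and $\|F^{JN}x-x\|\le s/2$. Then $F^{JN}$ contracts this set into itself. The orbit of $x$ thus converges to a cycle, and $\mu$ is carried by that cycle.

Each point $z$ of the cycle has positive mass, so $\ell_j(z)\to0$ as $j\to\infty$. Some iterate $F^q$ therefore fixes $z$ and is $\frac12$-Lipschitz on a ball around $z$ in $\mathcal R$. Suppose this ball contains $y\ne z$. Take a loop at $y$ from Lemma 6(iii), repeat it, and sample it every $q$ steps. If its defects are small enough, all samples after the first stay within $\frac34\|y-z\|$ of $z$. They never return to $y$, which is impossible. The cycle is therefore isolated, contradicting $\mu\in\mathcal M$. ∎

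**Upper bound.** We first show that a cycle, however unstable or degenerate, can be followed at a subexponential price.

**Lemma 11.** *Let $(z_t)$ be a cycle and $a>0$. There are $r,C_a>0$ and, for each $k$, a predictor such that every path with $\|x_t-z_t\|\le r$ for all $t$ satisfies*
$$\sum_{t\ge k}\|\hat x_t-x_t\|^2\le C_ae^{2ak}(E(x)+1).$$

*Proof.* Decrease $a$ if necessary so that it is not a Lyapunov exponent of the cycle. Put $A_t=DF(z_t)$. Let $\pi$ be the projection onto the ball of radius $r$ about $0$, and set
$$\phi_t(\xi)=F(z_t+\pi\xi)-z_{t+1}-A_t\pi\xi.$$
Then $\phi_t(0)=0$ and $\operatorname{Lip}(\phi_t)\le\omega(r)$.

Consider two-sided sequences with norm $\sup_te^{-at}\|\xi_t\|$. The periodic system $e^{-a}A_t$ has no multiplier of modulus one. Hence $\xi\mapsto(\xi_t-A_{t-1}\xi_{t-1})_t$ has a bounded inverse on this space: solve forward on that system's stable subspaces and backward on its unstable ones. For small $r$, the contraction principle shows that
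$$\Phi(\xi)=\big(\xi_t-A_{t-1}\xi_{t-1}-\phi_{t-1}(\xi_{t-1})\big)_t$$
is a bijection with Lipschitz inverse.

Set $\xi_t=x_t-z_t$ for $0\le t\le T$ and $\xi_t=0$ otherwise, and let $u=\Phi(\xi)$. Then $u_0=\xi_0$ and $u_t=w_t$ for $1\le t\le T$. The only other nonzero entry is $u_{T+1}$, whose norm is at most $Lr$.

At time $t$ the predictor knows $u_j$ for $j\le t-k$. It sets the later entries to zero, applies $\Phi^{-1}$, and adds the $t$-th entry of the result to $z_t$. Its error is at most
$$C_ae^{ak}\sup_{j\ge1}e^{-aj}\|u_{t-k+j}\|.$$
Squaring and summing over $t$ proves the claim. ∎

We use the semi-uniform ergodic theorem [13], applied to $\log^+\|DF^N\|$, in the following form. *If $Y$ is compact, $F(Y)\subset Y$, $a>0$, and all ergodic measures on $Y$ have largest exponent below $a$, then $\max_Y\|DF^N\|<e^{aN}$ for some $N$.*

Fix $a>\lambda_+$. Let $\mathcal R'$ be $\mathcal R$ with its isolated cycles removed. It is compact, and forward invariant by Lemma 6(iii). The theorem gives $\|DF^N\|<e^{aN}$ on an open neighborhood of $\mathcal R'$. The part of $\mathcal R$ outside this neighborhood is compact and discrete, hence finite.

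Consequently, the union $\mathcal S$ of the isolated cycles with largest exponent at least $a$ is finite. Apply the theorem again to the compact forward invariant set $Y=\mathcal R\setminus\mathcal S$. We obtain $N$ and $r$ such that $\|DF^N\|\le e^{aN}$ within $2r$ of $Y$. Shrink $r$ so that every run either stays within $r$ of $Y$, or follows one cycle of $\mathcal S$ as in Lemma 11.

If $t-k$ belongs to a run of the second kind, use the predictor of Lemma 11, started at the beginning of that run. Otherwise, predict $F^k(x_{t-k})$. There are three kinds of rounds.

1. *Either $t<k$, or $[t-k,t]$ contains a bad time.* By Lemma 6(iv), these rounds contribute at most $C_ak(E(x)+1)$.
2. *The window lies in a run near $\mathcal S$.* By Lemmas 11 and 6(iv), these contribute at most $C_ae^{2ak}(E(x)+1)$.
3. *The window lies in a run near $Y$.* Use the metric $\rho(x,y)=\min\{\|x-y\|,r\}$. For $x$ within $r$ of $Y$ and arbitrary $y$, we have $\rho(F^Nx,F^Ny)\le e^{aN}\rho(x,y)$. Also,
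$$\|x_{s+N}-F^Nx_s\|\le L^N\sum_{j=1}^N\|w_{s+j}\|.$$
Iterate over blocks of length $N$, losing a factor of at most $L^N$ on the last partial block. This gives
$$\rho(x_t,F^kx_{t-k})\le C_ae^{ak}\sum_{j<k}\|w_{t-j}\|.$$
Since $\mathcal X$ is bounded, the error of the projected prediction is at most a constant times the left side. These rounds contribute at most $C_ak^2e^{2ak}E(x)$.

Thus $P_k\le C_ak^2e^{2ak}$ for every $a>\lambda_+$. This proves the upper bound, and comparison with (4) gives $\lambda\le\lambda_+$.

**The exact rate.** In case (a), we may assume $\mathcal R$ is nonempty, so (3) holds. Telescoping within $\mathcal R$ gives
$$\|z_t-F^kz_{t-k}\|\le\sum_{j<k}\Lambda_j\|z_{t-j}-F(z_{t-j-1})\|.$$
By Young's convolution inequality, PAR has ratio at most $C(\sum_{j<k}\Lambda_j)^2$. This is within $O(k^2)$ of the first bound in (4), and both have exponential rate $2\lambda$.

In case (b), either $n=1$ or the two largest exponents of each measure have nonpositive sum. So for $\mu\in\mathcal M$, the smallest nonnegative exponent equals the largest. Hence $\lambda_-=\lambda=\lambda_+$. ∎

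Theorems 3 and 4 are proved in Appendices B and C.

## 5 Connection to Online Control

Consider a plant $s_t=G(s_{t-1},u_t)$ on $\mathbb R^n$ with a known initial state and cost
$$\sum_t\Big(h_t(s_t-v_t)+\tfrac12\|u_t\|^2\Big).$$
The targets lie in a compact convex set $\mathcal X$ with nonempty interior, and $u_t$ may use them only up to time $t-k$. Assume that $G$ is Lipschitz and that $F=G(\cdot,0)$ is $C^1$.

Call the plant *incrementally stabilizable* if there are a feedback $\kappa$, a number $\theta<1$, and a function $W(s,z)$, uniformly Lipschitz in $z$, such that
$$\|s-z\|\le W(s,z)\le C\|s-z\|,\qquad\|\kappa(s,z)\|\le C\|s-z\|,$$
$$W\big(G(s,\kappa(s,z)),F(z)\big)\le\theta\,W(s,z).$$
This covers the fully actuated nonlinear plants of [1]. It also covers underactuated plants $G=As+B(u+g(s))$ with $(A,B)$ stabilizable and $g$ Lipschitz. For these, take $\kappa=K(s-z)+g(z)-g(s)$ and a norm in which $A+BK$ contracts.

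**Theorem 12.** *For an incrementally stabilizable plant, the optimal competitive ratio is $\Theta(1+P_k)$, with $P_k$ defined from $F$ and $\mathcal X$. Hence the bounds on $CR_k$ in Theorems 1–4 hold for this control problem, under the same hypotheses on $F$.*

*Proof.* Fix $v_0\in\mathcal X$ and put $H=\sum_th_t(0)$. For any controls,
$$v_t-F(v_{t-1})=(v_t-s_t)+G(s_{t-1},u_t)-G(v_{t-1},0).$$
Therefore $E(v)\le C(cost(OPT)-H+1)$.

For any path $z$, the feedback $u_t=\kappa(s_{t-1},z_{t-1})$ gives
$$W(s_t,z_t)\le\theta W(s_{t-1},z_{t-1})+C\|z_t-F(z_{t-1})\|.$$
Hence $\sum_t(\|s_t-z_t\|^2+\|u_t\|^2)\le C(E(z)+1)$. Taking $z=v$ shows that $cost(OPT)-H\le C(E(v)+1)$.

Now let $z$ be the output of a predictor for $v$, with $z_0=v_0$. Since $E(z)\le C(E(v)+\sum_t\|z_t-v_t\|^2)$, this feedback yields ratio $O(1+P_k)$.

Conversely, run a $\gamma$-competitive controller with $h_t=\frac m2\|\cdot\|^2$. Its state $s_t$ depends only on the targets up to $t-k$. Its projection onto $\mathcal X$ is therefore a predictor with error $C\gamma E(v)+O(1)$, where the additive term is independent of the path.

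Finally, our bounds on $P_k$ never use the special form of $F$ from Section 2. ∎

## 6 Concluding Remarks

For bounded targets, the lasting cost of delay is governed by the motions that can recur at negligible cost. Projecting onto those motions reduces the exponential ratio of iROBD to an optimal linear or constant one whenever such a ratio is achievable.

Our constants depend on the system and are not claimed to be dimension-free. PAR needs $\mathcal R$, which may be hard to compute when it is infinite. When $\mathcal R$ is not hyperbolic and $\lambda<\lambda_+$, we have only bounded the exponential rate, and its exact value remains open.

## Appendix

### A Proof of Lemma 5

For an action sequence $y$, let $Y_t=(y_t,\dots,y_{t-p+1})$. Its total switching cost is $\frac12E(Y)$, and
$$\big|\sqrt{E(Y)}-\sqrt{E(V)}\big|\le(1+L\sqrt p)\|y-v\|_2.$$
Put $H=\sum_th_t(0)$. Strong convexity and smoothness now give
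$$c\big(\|y-v\|_2^2+E(V)\big)\le cost(y)-H\le C\big(\|y-v\|_2^2+E(V)\big).\tag{5}$$
In particular, $cost(OPT)-H=\Theta(E(V))$. This proves the statement about playing predictions, and hence the upper bound.

Conversely, take an algorithm with parameters $(\gamma,B)$ and any path $x$. Feed it the first blocks of $x_t$ as targets, with $h_t=\frac m2\|\cdot\|^2$. Block $i+1$ of $x_t$ differs from block $i$ of $x_{t-1}$ by at most $\|w_t\|$. So for $t\ge p$,
$$\|x_t-V_t\|\le\sqrt p\sum_{j<p}\|w_{t-j}\|.\tag{6}$$
Thus $\sum_t\|x_t-V_t\|^2$ and $E(V)$ are both $O(E(x)+1)$. By (5), the predictor $\hat x_t=Y_t$ has error at most $C\gamma(E(x)+1)+CB$. Hence $P_k\le C\gamma$. ∎

### B Proof of Theorem 3

Since $\lambda_+\le\log L$, we always have $CR_k\le e^{O(k)}$. In (b) and (c), Lemma 6(i) and the variational principle identify $h_{\rm top}$ with the entropy of $\delta$ on $\mathcal K$.

**(a)** If $\mathcal R$ is finite, its cycles have no multiplier of modulus one, and Theorem 1 applies. If $\mathcal R$ is infinite, the compact forward invariant set $\mathcal R'$ is nonempty and carries an ergodic measure. By Lemma 10 and the hypothesis, $\lambda>0$. Apply Theorem 2.

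**(b)** Crovisier [14] proved that two open classes of $C^1$ diffeomorphisms of a closed manifold have dense union. The first consists of Morse–Smale diffeomorphisms, whose chain recurrent sets are finite and hyperbolic. The second consists of those with a transverse homoclinic intersection, which have a horseshoe of positive entropy.

Take $\mathcal K$ to be the unit ball. For density, we may assume that $\delta$ is smooth and embeds a slightly larger ball $\mathcal K'$ into $\operatorname{int}\mathcal K$. By the disc theorem [15], it extends to a diffeomorphism of $\mathbb R^d$ that is linear and orthogonal outside a ball $B(0,R)$.

Precompose this extension with a radial diffeomorphism that fixes $\mathcal K$ and moves all other points inward. Choose it to map $B(0,2R)$ into $\mathcal K'$ and to equal $x/2$ near infinity. The composition strictly decreases the norm outside $\operatorname{int}\mathcal K$, and extends to the sphere with a hyperbolic source at infinity. For this diffeomorphism and all $C^1$-close ones, every orbit except the source enters $\mathcal K$ and stays there.

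Perturb it into one of Crovisier's classes. In the first case, $\mathcal R$ is contained in the chain recurrent set, so $h_{\rm top}=0$ and Theorem 1 gives $CR_k=O(k)$. In the second case, the horseshoe lies in $\mathcal K$, and Theorem 2 gives exponential growth. Both conclusions persist in a neighborhood, because small $C^1$ perturbations on $\mathcal K$ extend to small perturbations on the sphere.

**(c)** By Theorem 2, it suffices to show that a measure $\mu\in\mathcal M$ with exponent $\chi>0$ forces positive entropy. We use the standard horseshoe criterion [12, Chapter 15]: entropy is positive if some iterate maps each of two closed intervals with disjoint interiors over both.

Suppose first that $\mu$ is nonatomic. We give a one-dimensional form of Katok's horseshoe argument. In the natural extension, almost every backward orbit $(x_{-j})$ is equidistributed for $\mu$ and satisfies
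$$\tfrac1j\log|(\delta^j)'(x_{-j})|\to\chi,\qquad\tfrac1j\log|\delta'(x_{-j})|\to0.$$
Let $I_j$ be the closed interval centered at $x_{-j}$ with radius $\rho e^{j\chi/2}/|(\delta^j)'(x_{-j})|$. These radii decay exponentially. Since $\delta'$ is Lipschitz, for small $\rho$ we have $I_j\subset\mathcal K$ and $|\delta'|\ge e^{-\chi/2}|\delta'(x_{-j})|$ on $I_j$ for every $j\ge1$. Thus $\delta(I_j)\supset I_{j-1}$.

The interior of $I_0$ contains two distinct points of $\operatorname{supp}\mu$. By equidistribution, there are disjoint $I_i,I_j\subset I_0$. Each covers $I_0$ under $\delta^{i+j}$, so the entropy is positive.

Otherwise, $\mu$ lies on a repelling cycle with a point $z$ that is not isolated in $\mathcal R$. By symmetry, suppose $\mathcal R$ accumulates at $z$ from the right. Choose an iterate $g$ with $g(z)=z$ and $g'(z)>1$. Let $e$ be the first point of $\mathcal K$ to the right of $z$ with $g(e)=z$, or $\max\mathcal K$ if there is none.

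If $\max_{[z,e]}g<e$, choose $b$ strictly between these two numbers. Then $g([x,b])\subset(x,b)$ for every $x>z$ sufficiently close to $z$. Such an $x$ lies on no loop with sufficiently small defects, which contradicts the accumulation of $\mathcal R$.

Hence $\max_{[z,e]}g\ge e$. Since $g(\mathcal K)\subset\operatorname{int}\mathcal K$, this forces $e<\max\mathcal K$, so $g(e)=z$. The two intervals on either side of a maximum point both cover $[z,e]$, and the entropy is positive. ∎

### C Proof of Theorem 4

Write $F=A$, and let $\Pi$ be the spectral projection for the eigenvalues of modulus one. Solve $x_t=Ax_{t-1}+w_t$ forward from $x_0$ on the stable subspace, and backward from $x_T$ on the unstable subspace. Since $\mathcal X$ is bounded,
$$\sum_t\|(I-\Pi)x_t\|^2\le C(E(x)+1).$$
If $\nu=0$, predicting $0$ therefore suffices. Otherwise, predict $A^k\Pi x_{t-k}$. The remaining error is $\sum_{j<k}A^j\Pi w_{t-j}$, and $\|A^j\Pi\|\le C(1+j)^{\nu-1}$. Young's inequality gives $P_k=O(k^{2\nu})$.

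For the lower bound, let $\nu\ge1$ and take a generalized eigenvector $u$ of order $\nu$ with eigenvalue $\zeta$, where $|\zeta|=1$. Starting from $0$, the defects $w_t=\zeta^tu$ produce
$$x_t=\zeta^t\sum_{i<\nu}\binom{t}{i+1}(A/\zeta-I)^iu.$$
The vectors in this sum are linearly independent. So the real or the imaginary part has energy $O(k)$ over $k$ steps and satisfies $\sum_{t\le k}\|x_t\|^2=\Omega(k^{2\nu+1})$.

Restrict $A$ to the range of $\Pi$. The least energy needed to return from $x_k$ to $0$ in $M$ steps is $x_k^\top\Gamma_M^{-1}x_k$, where $\Gamma_M=\sum_{j=1}^MA^{-j}(A^{-j})^\top$. No nonzero vector tends to $0$ under $(A^{-j})^\top$. Hence the quadratic form of $\Gamma_M$ increases to infinity at every unit vector, and uniformly by compactness. The return energy therefore tends to $0$.

Scale the resulting loop into $\mathcal X$ and compare it with the constant loop at $0$. Lemma 7 gives $P_k=\Omega(k^{2\nu})$. ∎

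### D Example 1

Put $\Delta_t=v_t-v_{t-1}$ and $e_t=v_t-\delta(v_{t-1},v_{t-2})$. By smoothness of $U$, the quantity $\Psi_t=U(v_t)+\frac b2\|\Delta_t\|^2$ satisfies
$$\Psi_t\le\Psi_{t-1}-(1-b-a/2)\|\Delta_t\|^2+\langle e_t,\Delta_t\rangle.$$
Summing gives $\sum_t\|\Delta_t\|^2\le C(E(V)+1)$. By (5), playing $v_{t-k}$ is therefore $O(k^2)$-competitive.

For periodic sequences, the additive term vanishes. Applying this to the first blocks of a periodically extended loop, and using (6), gives
$$\mathcal R=\{(y,y):y\in\mathcal K,\ \nabla U(y)=0\}.$$
The multipliers at $(y,y)$ solve $\zeta^2-(1+b-s)\zeta+b=0$, where $s$ ranges over the eigenvalues of $\nabla^2U(y)$. Since $0\le b<1$ and $|s|<2$, a root has modulus one exactly when $s=0$. Theorem 1 now gives the three cases.

The frictionless pendulum is the twist map generated by $\frac12(y-y')^2+a\cos y$. Its neighboring minimal fixed configurations $-\pi$ and $\pi$ are joined in both directions by monotone heteroclinic orbits [16]. Two arbitrarily small defects close these orbits into a loop, so they lie in $\mathcal R$. The saddle $(\pi,\pi)$ is therefore not isolated. Thus $\lambda_->0$, and Theorem 2 gives $CR_k=e^{\Theta(k)}$. ∎
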